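# CVaR Optimization with Misspecified Surrogates and Stress Tests Fixed in Advance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimization of the Conditional Value-at-Risk (CVaR) of a black-box function, given a pool of $K$ surrogates of which the best is wrong by at most $\epsilon$. Querying sequentially where the surviving surrogates disagree gives regret $4\epsilon$ after $K-1$ queries. We ask what is lost when all queries must be fixed in advance. With $K^{1+s}$ queries, $0<s<1$, and a sufficiently deep tail, the optimal worst-case regret is $(2/s+O(1))\,\epsilon$. If the optimal value is known and $1/s\in(k-1,k)$ for an even integer $k$, it is exactly $(2k+4)\epsilon$. Separating all distant pairs of surrogates yields a bound about twice as large. Our algorithm instead separates the small sets of surrogates that lack a common representative. We also show that, at risk level $\alpha$, the loss from batching disappears at a budget of $K/(1-\alpha)$, up to logarithmic factors.

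## 1 Introduction

Risk-averse Bayesian optimization seeks a design $x$ whose loss $f(x,W)$ has a small upper tail under a random environment $W$. The surrogate for $f$ is rarely known, so Margraf et al. (2026) work with a finite pool of candidates. Their algorithm, HE-CV-UCB, picks an optimistic and a pessimistic candidate and queries the environment at which their bounds are furthest apart, a *lacing value*. Their guarantee assumes that one candidate is correct. Their transfer experiments do not ensure this, and they leave the misspecified case open.

Each lacing value depends on the eliminations made before it. Yet stress tests are often commissioned together, as one simulation campaign. This suggests a question:

> *If no surrogate is exactly right, how good a design can be recommended from lacing values that are all chosen before any outcome is seen?*

For an exact pool and noiseless queries, batching is free: $K-1$ fixed points distinguish all $K$ surrogates. For the expected loss, we show that it costs at most logarithmic factors. When misspecification and strong risk aversion occur together, however, every constant-factor guarantee needs polynomially more than $K$ queries. Our **contributions** are as follows.

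- We give a one-batch algorithm with $\tilde O(K^{1+1/k})$ queries and regret $(2k+8)\epsilon$. The bound improves to $(2k+4)\epsilon$ when the optimal value is known.
- We prove a lower bound that matches up to an additive constant in the multiplier of $\epsilon$. For known optimal value and even $k$, it matches exactly.
- We locate the budget, about $K/(1-\alpha)$, at which one batch becomes as accurate as sequential querying.
- We derive a guarantee for the design returned from a pool of misspecified Gaussian processes (GPs). Its error term has no factor $K$.

## 2 Related Work

**Risk-averse Bayesian optimization.** Cakmak et al. (2020) optimize risk measures with a single GP, and Nguyen et al. (2021) use lacing values to bound CVaR regret. Margraf et al. (2026) extend lacing to pairs of candidates, building on Ziomek et al. (2025). These methods are sequential.

**Misspecification and model selection.** Error amplification for a single linear or kernel model is studied by Lattimore et al. (2020), Bogunovic and Krause (2021), and Maran and Szepesvári (2026). For finite pools, the closest problem is hypothesis selection in total variation. Near-linearly many adaptive queries give a constant factor there (Mahalanabis and Štefankovič, 2008; Gopi et al., 2020). The best published non-adaptive result we know is factor 13 from $\tilde O(K^{3/2})$ queries (Kamath et al., 2025). It covers one budget and concerns selecting a model. We treat every budget exponent and the regret of a decision. The idea of cutting only those sets of hypotheses that lack a common decision appears in adaptive form in Javdani et al. (2014).

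**Extremal graph theory.** Our baseline, Lemma 1, is the greedy spanner argument of Althöfer et al. (1993). The main proof borrows the breadth-first search method of Bondy and Simonovits (1974), and a path count from Faudree and Simonovits (1983) in the form used by Conlon et al. (2021). Our cut sets resemble the blocking sets of fault-tolerant spanners (Bodwin et al., 2022). The lower bounds use graphs with few short paths between any two vertices (Erdős and Sachs, 1963; Conlon, 2019). All graph facts we need are proved below.

## 3 CVaR Optimization with a Pool of Surrogates

Let $\mathcal X$ and $\mathcal W$ be finite, let $\mathcal Z=\mathcal X\times\mathcal W$, and let $W$ have a known law on $\mathcal W$. For $g:\mathcal Z\to\mathbb R$ and $\alpha\in[0,1)$, write
$$c_g(x)=\mathrm{CVaR}_\alpha[g(x,W)]=\min_{t\in\mathbb R}\Big\{t+\frac{\mathbb E(g(x,W)-t)_+}{1-\alpha}\Big\}.$$
The minimum is attained at the Value-at-Risk $\mathrm{VaR}_\alpha$, read as the smallest outcome when $\alpha=0$ (Rockafellar and Uryasev, 2002). Monotonicity and translation invariance give
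$$|c_g(x)-c_{g'}(x)|\le\|g-g'\|_\infty. \tag{1}$$

The learner receives surrogates $\{g_\theta\}_{\theta\in\Theta}$, with $|\Theta|=K\ge2$, and a tolerance $\epsilon>0$. The unknown loss satisfies $\|f-g_{\theta^\star}\|_\infty\le\epsilon$ for some $\theta^\star\in\Theta$. A *one-batch strategy* chooses at most $m$ points, observes $f$ at them, and returns a design $\hat x$. It may randomize. Its regret is $c_f(\hat x)-c^\star$, where $c^\star=\min_x c_f(x)$. Noise is added in Section 4.4.

A strategy has *amplification* $A$ if, for every such $f$, its regret is at most $A\epsilon$ with probability at least $0.9$. Let $A^\star(K,m,\alpha)$ be the infimum of the amplifications attainable on all instances. Let $A^\star_{\rm val}\le A^\star$ be the same quantity when $c^\star$ is announced in advance.

**Lacing points.** Put $\rho(a,b)=\|g_a-g_b\|_\infty/(2\epsilon)$. For each pair $a\ne b$, fix a *lacing point* $z_{ab}\in\mathcal Z$ attaining this norm. A point $z$ *cuts* a set $P\subseteq\Theta$ if
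$$\max_{\theta\in P}g_\theta(z)-\min_{\theta\in P}g_\theta(z)>2\epsilon.$$
A candidate is *plausible* if it is within $\epsilon$ of every observation. Thus $\theta^\star$ is plausible, and no queried point cuts a set of plausible candidates.

**Serving.** Let $x_\theta$ minimize $c_{g_\theta}$, with minimum value $v_\theta$. We say that $u$ *$R$-serves* $\theta$ if $\rho(u,\theta)\le R$ and $v_u\le v_\theta$. A set is *$R$-served* if one candidate $R$-serves all its members. If $u$ $R$-serves $\theta^\star$, then (1) gives
$$c_f(x_u)\le v_u+(2R+1)\epsilon\le c^\star+(2R+2)\epsilon. \tag{2}$$
When $c^\star$ is known, we first discard all candidates with $v_\theta>c^\star+\epsilon$. This keeps $\theta^\star$. We then drop the condition $v_u\le v_\theta$ from the definition, and (2) still holds.

A sequential learner can query $z_{ab}$ whenever two plausible candidates have $\rho(a,b)>1$. Each query eliminates at least one of them. After at most $K-1$ queries, the plausible candidate with smallest $v$ 1-serves $\theta^\star$, so the regret is at most $4\epsilon$. The direct one-batch analogue is the following.

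**Lemma 1 (Pairwise lacing).** *For every integer $k\ge1$, some set of at most $K^{1+1/k}+K$ points cuts every pair with $\rho(a,b)>2k-1$.*

By (2), this gives amplification $4k$.

## 4 One-Batch CVaR Optimization

### 4.1 Proposed algorithm

A good recommendation does not require the plausible candidates to be close to one another. It only requires one candidate that serves most of them, and this candidate may itself have been eliminated.

Fix an integer $k\ge2$ and $\delta\in(0,1/2)$. Put $r=\lceil\delta^{-1}\ln K\rceil$. Let $R=k+3$, or $R=k+1$ when $c^\star$ is known.

**Algorithm 1: SET-LACE**

1. List all subsets of $\Theta$ of size at most $r$ that are not $R$-served.
2. While the list is nonempty, select the lacing point that cuts the most listed sets, and remove those sets.
3. Query all selected points in one batch.
4. Compute a distribution $\pi$ on $\Theta$ that maximizes
$$\min_{\theta\text{ plausible}}\pi\{u:\ u\ R\text{-serves }\theta\}.$$
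5. Draw $u\sim\pi$ and return $x_u$.

Step 4 is a linear program. It plays the role of the $\Gamma$-maximin recommendation in HE-CV-UCB.

### 4.2 Regret guarantee

The analysis rests on a combinatorial fact: a large family of sets that is hard to cut must contain a served set. Put
$$q=\lceil2\log_2K\rceil,\qquad \ell=2kqr.$$

**Lemma 2 (Served sets).** *There is an absolute constant $c_0$ with the following property. Let $N=K\lceil\ell^{c_0k}K^{1/k}\rceil$. Consider a multiset of $N$ nonempty subsets of $\Theta$, each of size at most $r$, such that every lacing point cuts at most $q$ of them. Then:*

*(a) one of the sets lies within $\rho$-distance $k+1$ of a single candidate;*

*(b) one of the sets is $(k+3)$-served, including the condition on $v$.*

**Theorem 3 (Upper bound).** *For every $\alpha$, SET-LACE makes at most*
$$K^{1+1/k}\,\big(k\delta^{-1}\ln K\big)^{O(k)}$$
*queries. With probability at least $1-\delta$, its regret is at most $(2k+8)\epsilon$. If $c^\star$ is known, the bound is $(2k+4)\epsilon$.*

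The proof uses CVaR only through (1). It therefore also covers VaR and the worst-case loss.

**Theorem 4 (Lower bound).** *For each integer $k\ge2$ there is $a_k>0$ such that the following holds for all large $K$. If*
$$m\le a_k\frac{K^{1+1/(k-1)}}{\ln K}\qquad\text{and}\qquad 1-\alpha\le\frac1{8Km},$$
*then $A^\star_{\rm val}\ge2k+2$. If $k$ is even, then $A^\star_{\rm val}\ge2k+4$.*

Combining the two theorems and Lemma 1 gives our main result.

**Corollary 5 (Price of one batch).** *Fix an integer $k\ge2$ and $s\in(1/k,1/(k-1))$. Let $m=\lfloor K^{1+s}\rfloor$ and $1-\alpha\le K^{-3}$. For all large $K$,*
$$2k+2\le A^\star_{\rm val}\le A^\star\le 2k+8.$$
*For even $k$, $A^\star_{\rm val}=2k+4$. For $k=2$, also $A^\star=8$.*

By monotonicity in $m$, it follows that $A^\star=2/s+O(1)$ for every $s\in(0,1)$, with an absolute implied constant.

### 4.3 Dependence on the risk level

**Theorem 6 (Transition).**

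*(a) Let $2\le\Delta\le K/2$ be an integer. If $1-\alpha\le1/\Delta$ and $m\le K\Delta/16$, then*
$$A^\star_{\rm val}\ge\frac{\ln(K/2)}{\ln\Delta}.$$

*(b) There is an absolute constant $C$ such that $A^\star\le3$ whenever $m\ge CK\ln^3K/(1-\alpha)$.*

For example, let $1-\alpha=K^{-t}$ with $0<t<1$. A budget $K^{1+s}$ forces amplification at least $1/s-o(1)$ when $0<s<t$. It permits amplification 3 when $s>t$.

### 4.4 Gaussian process candidates

Suppose observations carry independent $\mathcal N(0,\sigma^2)$ noise and the candidates are kernels $\kappa_\theta\le1$. Assume that one of their reproducing kernel Hilbert spaces contains a function $h$ with norm at most $B$ and $\|f-h\|_\infty\le\epsilon_0$. Let $\gamma_n$ be the largest maximum information gain in the pool.

In a first batch, each candidate chooses $n$ points by maximum posterior variance, which needs no observations. Let $g_\theta$ be its posterior mean from those points. In a second batch, run SET-LACE and average $n$ repetitions of each query.

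**Corollary 7.** *Put $L=\sqrt{2\ln(2|\mathcal Z|/\delta)}$ and $C_\sigma=2/\ln(1+\sigma^{-2})$, and use the tolerance*
$$\epsilon=(B+L)\sqrt{\frac{C_\sigma\gamma_n}{n}}+\frac{\sigma L}{\sqrt n}+\epsilon_0\Big(1+\frac{\sqrt{C_\sigma\gamma_n}}{\sigma}\Big).$$
*With probability at least $1-3\delta$, the returned design has regret at most $(2k+8)\epsilon$.*

## 5 Conclusion

For deep tails and an inexact pool, the sequential choice of lacing values matters. With $K^{1+s}$ queries fixed in advance, the best surrogate's error is amplified by $2/s+O(1)$, against 4 for a sequential learner with $K-1$ queries. The gap closes once the budget allows about $1/(1-\alpha)$ queries per candidate.

**Limitations and future work.** We do not determine the additive constant for unknown $c^\star$ and $k>2$, or for general odd $k$. Our sharp lower bound needs a polynomially small tail probability. SET-LACE needs the tolerance $\epsilon$ and takes quasi-polynomial time in $K$. The results concern the returned design rather than cumulative regret, and we report no experiments.

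# Appendix

## A Proofs

### A.1 Walks, and proof of Lemma 1

A *family* is a finite multiset of nonempty subsets of $\Theta$, called *blocks*. Its *vertices* are the members of its blocks. The *degree* of a vertex is the number of blocks containing it. A *walk* of length $t$ is a sequence $u_0,P_1,u_1,\dots,P_t,u_t$ with $u_{i-1},u_i\in P_i$.

Let $F_{ab}$ be the blocks cut by $z_{ab}$. If a walk of length $t$ from $u$ to $b$ avoids $F_{ab}$, then evaluating the surrogates along it at $z_{ab}$ gives
$$\rho(a,b)\le\rho(a,u)+t. \tag{3}$$

Call a family *stable* if its blocks have size at most $r$ and $|F_{ab}|\le q$ for all $a\neq b$. Write $\mathrm{Ball}(a,R)=\{u:\rho(a,u)\le R\}$. In a stable family, (3) implies:

**(L)** *If $q+1$ pairwise block-disjoint walks of length at most $t$ lead from $b$ into $\mathrm{Ball}(a,R)$, then $b\in\mathrm{Ball}(a,R+t)$.*

We repeatedly use *peeling*: delete a vertex of degree below $d$ together with its blocks, for as long as possible. This removes fewer than $d$ blocks per vertex and leaves a possibly empty subfamily of minimum degree at least $d$.

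*Proof of Lemma 1.* While an uncut pair has $\rho(a,b)>2k-1$, select it and add $z_{ab}$. Suppose the selected pairs contain a cycle of length at most $2k$. The lacing point of its earliest pair cuts none of its later pairs. Then (3) bounds that pair's distance by $2k-1$, a contradiction.

So the selected pairs form a graph of girth greater than $2k$. If it had at least $K(K^{1/k}+1)$ edges, peeling would leave a nonempty subgraph of minimum degree at least $K^{1/k}+1$. A ball of radius $k$ in that subgraph would contain more than $K$ vertices. ∎

### A.2 A breadth-first search lemma

Call a family *$C$-sparse* if each block can be assigned to one of its members so that no vertex receives more than $C$ blocks. By peeling, a family that is not $q$-sparse contains a nonempty subfamily of minimum degree at least $q+1$. Put $C_\star=(2qr)^{k+1}$.

**Lemma 8.** *Consider a stable family with at most $n$ vertices and minimum degree at least $d$. Let $U\subseteq\mathrm{Ball}(a,R)$ be a set of its vertices. Suppose $1\le i\le k$ and*
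$$|U|\Big(\frac d{2rC_\star}\Big)^i>n.$$
*Then some block lies in $\mathrm{Ball}(u,i+1)$ for some vertex $u$, or lies in $\mathrm{Ball}(a,R+i+1)$.*

*Proof.* **Step 1: Some level is not sparse.** Put $L_0=U$. Let $\mathcal B_t$ consist of the blocks that meet $L_{t-1}$ and belong to no earlier level. Let $L_t$ consist of their previously unseen vertices. Give each block of $\mathcal B_t$ a parent vertex in $L_{t-1}$ that it contains. Give each vertex of $L_t$ a parent block in $\mathcal B_t$ that contains it. This defines a forest rooted at $U$.

Blocks of $\mathcal B_t$ lie in $L_{t-1}\cup L_t$. If $\mathcal B_1,\dots,\mathcal B_i$ were all $C_\star$-sparse, then for $t\le i$,
$$\frac dr\,|L_{\le t-1}|\le|\mathcal B_{\le t}|\le2C_\star|L_{\le t}|.$$
This would give $|L_{\le i}|>n$. Hence we may fix $t\le i$ such that $\mathcal B_t$ is not $C_\star$-sparse.

**Step 2: Merging sparse parts.** Let $C\ge1$. Suppose a subfamily $\mathcal B$ is not $2qC$-sparse but is partitioned into $C$-sparse parts. Suppose also that every member of every block of $\mathcal B$ has an associated walk of length at most $j$ into $\mathrm{Ball}(a',R')$. Assume that walks associated with blocks in different parts are block-disjoint. We claim that some block lies in $\mathrm{Ball}(a',R'+j+1)$.

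Combine the assignments of the parts. Call a vertex *popular* if it receives blocks from at least $q+1$ parts. By (L), popular vertices lie in $\mathrm{Ball}(a',R'+j)$. Every other vertex receives at most $qC$ blocks.

The blocks assigned to popular vertices cannot form a $q$-sparse family, since $qC+q\le2qC$. They therefore contain a nonempty subfamily of minimum degree at least $q+1$. Each vertex of this subfamily lies in $q+1$ blocks that each contain a popular vertex. Another application of (L) proves the claim.

**Step 3: Choosing the center.** For $u\in L_{t-j}$ with $1\le j\le t$, let $\mathcal B(u)$ be its descendants in $\mathcal B_t$.

Suppose some $\mathcal B(u)$ is not $(2qr)^j$-sparse, and choose it with $j$ minimal. Partition $\mathcal B(u)$ according to the child blocks of $u$. Each part is a single block if $j=1$. Otherwise it is a union of at most $r$ families that are $(2qr)^{j-1}$-sparse. Thus each part is $C$-sparse with $C=r(2qr)^{j-1}$. The walks up the forest to $u$ are block-disjoint for different parts. Step 2 gives a block in $\mathrm{Ball}(u,j+1)$.

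Otherwise, partition $\mathcal B_t$ according to the roots in $U$. Each part is $C$-sparse with $C=(2qr)^t$, and $2qC\le C_\star$. Step 2 gives a block in $\mathrm{Ball}(a,R+t+1)$. ∎

### A.3 Proof of Lemma 2

Write $N=K\Delta$, where $\Delta=\lceil\ell^{c_0k}K^{1/k}\rceil$. All implied constants below are absolute and independent of $c_0$, which is chosen sufficiently large.

For (a), peel to a nonempty subfamily of minimum degree at least $\Delta$. Apply Lemma 8 with $U=\{a\}$ for any of its vertices $a$, $R=0$, and $i=k$.

For (b), suppose that no block is $(k+3)$-served. Put $v(P)=\min_{\theta\in P}v_\theta$. We first find a candidate of small value with a large ball, and then apply Lemma 8 to that ball.

**Step 1: Bounding degrees.** Split each candidate into copies with the same surrogate, distributing its blocks so that each copy has degree at most $r\Delta$. There are at most $rK\Delta$ incidences, so at most $2K$ vertices result. Stability, (3), and the absence of a served block are preserved.

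**Step 2: Anchored blocks.** Put $d=\Delta/4$. Let $\mathcal C(\lambda)$ be the largest subfamily of $\{P:v(P)\ge\lambda\}$ with minimum degree at least $d$. These subfamilies shrink as $\lambda$ grows. Call $P$ *anchored* if $P\in\mathcal C(v(P))$.

Delete all blocks by the following process. Peel a vertex of degree below $d$ whenever one exists, and otherwise delete a block of smallest value. Every block deleted by the second rule is anchored. The first rule deletes fewer than $2Kd$ blocks. Hence at least $K\Delta/2$ blocks are anchored.

**Step 3: A graph of high girth.** In each anchored block $P$, choose a member $a(P)$ of value $v(P)$. It does not serve $P$, so some $b(P)\in P$ satisfies $\rho(a(P),b(P))>k+3$. Join these two vertices by an edge labelled $P$.

Draw an arc from $P$ to each other anchored block in $F_{a(P)b(P)}$. Out-degrees are at most $q$, so these conflicts admit a proper coloring with $2q+1$ colors. Keep the largest color class, which has at least $K\Delta/(6q)$ edges.

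By (3), every cycle in this class has length at least $k+5$. This also excludes parallel edges. Peeling gives a graph $H$ on $n'\le2K$ vertices, with $n'\geq1$ and all degrees between $\Delta/(12q)$ and $r\Delta$.

**Step 4: Counting paths.** Paths in $H$ are counted with a direction. Define the following notions by induction on the length $t\le k$.

- A path is *admissible* if all its proper subpaths are good.
- It is *good* if it is admissible and at most $\ell^t$ admissible paths of length $t$ have its endpoints.
- It is *critical* if it is admissible but not good.

Two given vertices are joined by at most $\ell^t$ good paths of length $t$.

Let a critical path of length $j$ join $a$ to $b$. Splitting at an edge shows that at most $2jq\,\ell^{j-1}\le\ell^j$ admissible $a$–$b$ paths of this length use $F_{ab}$. Some such path therefore avoids $F_{ab}$, and (3) gives
$$\rho(a,b)\le j. \tag{4}$$
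There are at least two $a$–$b$ paths of length $j$, so the girth bound also gives $2j\ge k+5$.

The graph $H$ has at least $n'(\Delta/(24q))^k$ paths of length $k$. At most $2Kn'\ell^k$ are good, which is at most half. Every other such path contains a critical subpath. A path of length $j$ extends to at most $k(r\Delta)^{k-j}$ paths of length $k$. Consequently, for some $j$ with $(k+5)/2\le j\le k$, there are at least
$$n'\Delta^j\ell^{-O(k)}$$
critical paths of length $j$. (For $k\le4$, this is already a contradiction.)

**Step 5: A large ball around a candidate of small value.** Write these paths as $u_0,P_1,u_1,\dots,P_j,u_j$. Reversal preserves criticality, so at least half satisfy $v(P_1)\le v(P_j)$. Keep those. Since $P_j$ is anchored, $u_j$ is a vertex of $\mathcal C(v(P_1))$. Moreover, $a(P_1)$ is either $u_0$ or $u_1$. Keep the more frequent case.

*Case $a(P_1)=u_0$.* A given pair of endpoints has at most $r\Delta\ell^{j-1}$ admissible paths of length $j$. We obtain $n'\Delta^{j-1}\ell^{-O(k)}$ distinct pairs $(u_0,u_j)$. Each has distance at most $j$ by (4).

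*Case $a(P_1)=u_1$.* Group the retained paths by their tails $u_1,\dots,u_j$. Tails with at most $q$ retained extensions account for at most $qn'(r\Delta)^{j-1}$ paths, which is at most half. Each tail has at most $r\Delta$ extensions. Hence at least $n'\Delta^{j-1}\ell^{-O(k)}$ tails have more than $q$ extensions.

For such a tail, $q+1$ distinct edges lead from $u_1$ into $\mathrm{Ball}(u_j,j)$. By (L), $\rho(u_1,u_j)\le j+1$. Tails are good, so each pair $(u_1,u_j)$ arises at most $\ell^{j-1}$ times.

In either case, averaging gives a vertex $a$ and a set $U$ of vertices of $\mathcal C(v_a)$ such that
$$U\subseteq\mathrm{Ball}(a,j+1),\qquad |U|\ge\Delta^{j-1}\ell^{-O(k)}.$$

**Step 6: Reaching a whole block.** Apply Lemma 8 to $\mathcal C(v_a)$ with $R=j+1$ and $i=k-j+1$. Its hypothesis holds because
$$|U|\Big(\frac d{2rC_\star}\Big)^i\ge\Delta^k\ell^{-O(k^2)}>2K.$$

In the first outcome, some block has diameter at most $2(i+1)\le k-1$. Its member of smallest value serves it. In the second outcome, some block $P$ lies in $\mathrm{Ball}(a,k+3)$ and has $v(P)\ge v_a$, so $a$ serves it. Both outcomes contradict our assumption. ∎

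### A.4 Proof of Theorem 3

**Step 1: Number of queries.** We claim that some lacing point cuts at least a $1/N$ fraction of any nonempty list of unserved sets of size at most $r$.

Suppose not, and sample $N$ sets independently and uniformly from the list. A fixed lacing point cuts more than $q$ of them with probability at most
$$\binom N{q+1}N^{-(q+1)}\le\frac1{(q+1)!}\le K^{-2}.$$
There are fewer than $K^2$ lacing points, so some sample is stable. This contradicts Lemma 2(b), or Lemma 2(a) when $c^\star$ is known.

The initial list has at most $K^r$ sets. The algorithm therefore selects at most $Nr\ln K+1$ points.

**Step 2: The recommendation.** No queried point cuts a set of plausible candidates. Hence every such set of size at most $r$ is served.

Suppose the linear program has value below $1-\delta$. By the minimax theorem, there is a distribution $\nu$ on the plausible candidates such that each $u$ serves a set of $\nu$-mass below $1-\delta$. Draw $r$ candidates from $\nu$. The probability that some $u$ serves all of them is less than $K(1-\delta)^r\le1$. Thus an unserved plausible set of size at most $r$ exists, a contradiction.

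The selected $u$ therefore serves $\theta^\star$ with probability at least $1-\delta$. Apply (2). ∎

### A.5 Proofs of Theorem 4 and Theorem 6(a)

**Lemma 9.** *Let $G$ be a graph on $\Theta$ with edge set $E$, and let $D,Q\ge1$. Suppose each vertex $l$ has sets $F_{l,1},\dots,F_{l,M}$ of at most $Q$ edges with the following property. For every edge $\{i,j\}$ and every $l$, some $G-F_{l,w}$ has $i$ or $j$ at distance at least $D$ from $l$.*

*If $1\le m\le|E|/(4Q)$, then:*

*(i) $A^\star_{\rm val}\ge2D$ whenever $1-\alpha\le1/M$;*

*(ii) $A^\star_{\rm val}\ge2D+2$ whenever $1-\alpha\le1/(8mM)$.*

*Proof.* Take $\epsilon=1/2$. Designs are pairs $(l,p)\in\Theta\times[8m]$. Environments are pairs $(w,p')\in[M]\times[n']$ with the uniform law, where $n'=1$ in (i) and $n'=8m$ in (ii). In both cases CVaR equals the maximum over environments. Define
$$g_u\big((l,p),(w,p')\big)=\min\{D,\operatorname{dist}_{G-F_{l,w}}(l,u)\}.$$

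Draw an edge $e=\{i,j\}$ uniformly and an endpoint $\theta^\star\in e$ uniformly. Independently draw uniform indices $p_0$ and $p_0'$. Define $f$ by the first applicable rule:

1. At the design $(\theta^\star,p_0)$, put $f=-1/2$.
2. In case (ii) only, if $p'=p_0'$, put $f=g_{\theta^\star}+1/2$.
3. If $e\in F_{l,w}$, put $f=g_{\theta^\star}$.
4. Otherwise, put $f=(g_i+g_j)/2$.

In rule 4 we have $|g_i-g_j|\le1$. Thus $\|f-g_{\theta^\star}\|_\infty\le1/2$. Also $c^\star=-1/2$ for every draw, so announcing $c^\star$ reveals nothing.

Fix the learner's randomness. Consider the event that no query has $p=p_0$, none has $e\in F_{l,w}$, and, in case (ii), none has $p'=p_0'$. Its probability is at least $1-1/8-1/4-1/8=1/2$.

This event does not depend on which endpoint is $\theta^\star$. On it, neither do the observations or the returned design $(l,p)$. With conditional probability at least $1/2$, therefore, $\max_w g_{\theta^\star}=D$ at that design. In particular, $l\neq\theta^\star$.

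Its true CVaR is then at least $D-1/2$ in (i) and at least $D+1/2$ in (ii). The regret is at least $2D\epsilon$ or $(2D+2)\epsilon$, respectively, with overall probability at least $1/4$. Averaging gives a fixed $f$ with this property. ∎

*Proof of Theorem 4.* Put $h=k-1$ and $n=\lfloor K/2\rfloor$. Take a random bipartite graph with $n$ vertices per side and edge probability $p=n^{1/h-1}/(2h)$. Add an isolated vertex if $K$ is odd.

For two given vertices, the expected number of paths of length at most $h$ is at most
$$\sum_{t=1}^h n^{t-1}p^t\le1.$$
The probability that $J$ such paths are edge-disjoint and present is therefore at most $1/J!$. Take $J=\lceil3\log_2K\rceil+1$. A union bound and concentration of the edge count give, for large $K$, a graph with at least $n^2p/2$ edges in which no pair has $J$ such paths.

For $i\ne l$, let $F_{l,i}$ be the union of a maximal edge-disjoint collection of $l$–$i$ paths of length at most $h$. Put $F_{l,l}=\emptyset$. These sets have at most $Q=hJ$ edges, and
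$$\operatorname{dist}_{G-F_{l,i}}(l,i)\ge h+1\qquad(i\neq l).$$
Lemma 9(ii) applies with $M=K$ and $D=h+1=k$.

If $k$ is even, then $h$ is odd. Every edge has an endpoint on the side opposite to $l$. Its distance from $l$ is odd or infinite, hence at least $h+2$ after the deletion. We may then take $D=k+1$. Finally, $|E|/(4Q)\ge a_kK^{1+1/h}/\ln K$ for a suitable $a_k>0$. ∎

*Proof of Theorem 6(a).* Put $t=\lfloor\ln(K/2)/\ln\Delta\rfloor\ge1$. Starting from the empty graph, repeatedly join two vertices of degree below $\Delta$ whose distance exceeds $t$. The resulting graph has girth at least $t+2$.

At termination, all vertices of degree below $\Delta$ lie within distance $t$ of any one of them. Their number is at most $\sum_{j=0}^t(\Delta-1)^j\le\Delta^t\le K/2$. Thus $|E|\ge K\Delta/4$.

Let $F_{l,w}$ consist of the $w$th edge at $l$, or be empty if there is none. If $i\ne l$ is at finite distance $a$ from $l$, delete the first edge of a shortest path. The remaining distance is at least $\max(a,t+2-a)\ge(t+2)/2$. Apply Lemma 9(i) with $M=\Delta$, $Q=1$, and $D=(t+2)/2$. ∎

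### A.6 Proof of Theorem 6(b)

Put $\tau=1-\alpha$ and $k=\lceil\log_2K\rceil$. Query the at most $3K$ points of Lemma 1. In the same batch, query every design $x_\theta$ at $n$ independent draws of $W$.

Choose a candidate $u$ that is plausible on the points of Lemma 1, without using the random queries. Then $\|g_u-f\|_\infty\le b:=4k\epsilon$. We use $g_u$ as a control variate.

Fix one design $x=x_\theta$. Put $Z=f(x,W)$ and $Y=g_u(x,W)-b$, so that $0\le Z-Y\le2b$. Define
$$\Phi(t)=t+\tau^{-1}\mathbb E(Z-t)_+,\qquad c=\min_t\Phi(t)=c_f(x).$$
A minimizer lies in the known interval $[\mathrm{VaR}_\alpha Y,\mathrm{VaR}_\alpha Y+2b]$. Take a grid of $64k+1$ points with spacing $\epsilon/8$ on this interval. The slopes of $\Phi$ are at most 1, so rounding a minimizer upward shows that the grid minimum is at most $c+\epsilon/8$.

Let $\psi_t=(Z-t)_+-(Y-t)_+\in[0,2b]$, and let $\bar\psi_t$ be its sample mean. Set
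$$\hat\Phi(t)=t+\tau^{-1}\big(\mathbb E(Y-t)_++\bar\psi_t\big).$$
Since $\mathrm{CVaR}_\alpha Y\ge c-2b$, we have $\tau^{-1}\mathbb E\psi_t\le\Phi(t)-c+2b$.

Put $\eta=1/(64k)$. By Bernstein's inequality,
$$|\bar\psi_t-\mathbb E\psi_t|\le\eta(\mathbb E\psi_t+2b\tau)$$
except with probability $2e^{-n\eta^2\tau/3}$. For a suitable $n=O(\ln^3K/\tau)$, this holds at all $K$ designs and all their grid points with probability at least $0.9$. On that event,
$$|\hat\Phi(t)-\Phi(t)|\le\eta(\Phi(t)-c)+\epsilon/4.$$
The grid minimum of $\hat\Phi$ therefore lies in $[c-\epsilon/4,\ c+\epsilon/2]$.

Return the design with the smallest estimate. Its CVaR is at most $c_f(x_{\theta^\star})+3\epsilon/4$, which is at most $c^\star+3\epsilon$ by (1). ∎

### A.7 Proof of Corollary 7

Consider the candidate $\theta^\star$ whose space contains $h$, with kernel $\kappa$. Write its posterior mean as $\sum_i a_i(z)y_i$, and its posterior standard deviation as $s_n(z)$. We use two standard facts. First (Vakili et al., 2021),
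$$s_n(z)^2=\Big\|\kappa(z,\cdot)-\sum_i a_i(z)\kappa(z_i,\cdot)\Big\|_\kappa^2+\sigma^2\|a(z)\|_2^2.$$
Second, $\sum_{i=1}^n s_{i-1}(z_i)^2\le C_\sigma\gamma_n$ (Srinivas et al., 2010). Maximum-variance sampling therefore gives $\max_z s_n(z)^2\le C_\sigma\gamma_n/n$.

Split the prediction error into the contributions of $h$, the noise, and $f-h$. The weights $a(z)$ do not depend on the observations. A Gaussian tail bound and Cauchy–Schwarz give, with probability at least $1-\delta$, for all $z$,
$$|g_{\theta^\star}(z)-f(z)|\le(B+L)s_n(z)+\epsilon_0\big(1+\sqrt n\,s_n(z)/\sigma\big).$$

With probability at least $1-\delta$, every second-batch average is within $\sigma L/\sqrt n$ of its mean. On both events, $\theta^\star$ is plausible and $\|g_{\theta^\star}-f\|_\infty\le\epsilon$. These are the only properties of the data used in the proof of Theorem 3, so its conclusion applies. ∎
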